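\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,framed,hyperref}

\newcommand{\veps}{\varepsilon}
\newcommand{\Cst}{C^{\star}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\cost}{\textup{cost}}
\newcommand{\fair}{\textup{fair-cost}}
\newcommand{\GS}{\textup{\texttt{Greedy-Subroutine}}}

\begin{document}

\title{A Greedy Proof of the Tight FPT Approximation for Socially Fair Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the \emph{socially fair clustering problem}. Its input is a collection of weighted groups of points in a metric space, together with a set of feasible centers. Each group pays the weighted sum of the $z$-th powers of its distances to the chosen centers, and we must choose $k$ centers so that the largest payment is as small as possible. Goyal and Jaiswal gave a randomized $(3^z+\veps)$-approximation with running time $(k/\veps)^{O(k)}\cdot n^{O(1)}$. Their proof, like a later one of Dai, Li, and Peng, rounds a fractional solution at random. We give a short, self-contained proof in which this step is replaced by a greedy loop, analyzed by one averaging inequality. The proof uses no linear programming, no probability, and no other clustering algorithm. The resulting algorithm is deterministic and runs in time $k^k\cdot\veps^{-2}\cdot n^{O(1)}$.
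\end{abstract}

\section{Introduction}\label{section:introduction}

\emph{Clustering} with the $k$-median or $k$-means objective selects centers that serve a population well on average. A good average can hide a demographic group that is served badly. For this reason, Abbasi~\emph{et al.}~\cite{ABV21} and Ghadiri~\emph{et al.}~\cite{GSV21} proposed to judge a solution by its worst-served group. We use the weighted formulation of Makarychev and Vakilian~\cite{MV21}.

\begin{definition}[Socially Fair Clustering]
An instance consists of finite sets $P$ (points) and $F$ (feasible centers) in a metric space $(\mathcal X,d)$, non-empty and possibly overlapping groups $P_1,\dotsc,P_\ell\subseteq P$ with weights $w_j\colon P_j\to\mathbb R_{>0}$, an integer $1\le k\le |F|$, and a real number $z\ge1$. For $C\subseteq F$, write $d(C,p)=\min_{c\in C}d(c,p)$ and
\[
\cost(C,P_j)=\sum_{p\in P_j}w_j(p)\,d(C,p)^z,
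\qquad
\fair(C)=\max_{j}\,\cost(C,P_j).
\]
The task is to minimize $\fair(C)$ over the sets $C\subseteq F$ of size $k$.
\end{definition}

The cases $z=1$ and $z=2$ are socially fair $k$-median and $k$-means. Goyal and Jaiswal~\cite{GJ23} studied the problem in FPT (fixed parameter tractable) time with parameter $k$. Their main theorem gives a $(3^z+\veps)$-approximation that runs in time $(k/\veps)^{O(k)}\cdot n^{O(1)}$ and succeeds with probability at least $1-1/n$. Here $n$ is the size of the instance and $z$ is regarded as a constant. They also showed that, under Gap-ETH, no FPT algorithm achieves the ratio $3^z-\veps$. We give a simpler proof of their main theorem, in the following slightly stronger form.

\begin{theorem}[Main Theorem]\label{theorem:main}
Let $z\ge1$ and $0<\veps\le1$. A deterministic algorithm finds a $(3^z+\veps)$-approximate solution to every instance of socially fair clustering in time $k^k\cdot\veps^{-2}\cdot n^{O(1)}$, and hence in time $(k/\veps)^{O(k)}\cdot n^{O(1)}$.
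\end{theorem}

\begin{corollary}[$k$-median and $k$-means]
Within the same time bound, socially fair $k$-median has a deterministic $(3+\veps)$-approximation, and socially fair $k$-means has a deterministic $(9+\veps)$-approximation.
\end{corollary}

The idea is to give every group the same budget, and to open repeatedly the center that most reduces the total overspending. Each step removes at least a $1/k$ fraction of the overspending, regardless of the number of groups. After $O(k\ln(n/\veps))$ steps every group is almost within budget, and we keep the best $k$ of the opened centers.

\section{Related Work}

For $z=1$ and unit weights, the problem was studied by Anthony~\emph{et al.}~\cite{AGGN10} under the name robust $k$-median. In polynomial time, Makarychev and Vakilian~\cite{MV21} obtain the ratio $e^{O(z)}\log\ell/\log\log\ell$.

We know of two earlier routes to the ratio $3^z+\veps$ in FPT time. Both start from a \emph{bi-criteria} solution, which has almost optimal cost but more than $k$ centers. Goyal and Jaiswal~\cite{GJ23} construct one with $O((k/\veps^2)\ln^2n)$ centers, and this takes up most of their proof. They solve an LP relaxation, round it by repeated sampling, serve the leftover points using a constant-factor approximation for ordinary clustering, and amplify the success probability to handle all groups at once. Dai, Li, and Peng~\cite[Theorem~2.9 and Corollary~2.10]{DLP25} obtain $O((k/\veps)\ln n)$ centers, also by randomized LP rounding, and deduce an FPT $(3+\veps)$-approximation for every monotone norm of the distance vector. This covers the $z$-th root of the fair cost, as well as objectives that we do not treat. Our construction needs no relaxation, rounding, fallback solution, or amplification.

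The greedy rule comes from submodular optimization. Truncating several objectives at a guessed value and running greedy on their sum is the idea of the \textsc{Saturate} algorithm of Krause~\emph{et al.}~\cite{KMGG08}, which builds on Wolsey's analysis of submodular cover~\cite{Wol82}. He and Kempe~\cite{HK16} use a variant that, like ours, stops at a small additive error. For a single group, greedy bi-criteria clustering is also well known~\cite{You00,BLS15,HT16}.

Our contribution is the observation that this method can replace the entire bi-criteria construction of~\cite{GJ23}. One point needs care. The number of greedy steps depends on the logarithm of the initial overspending, and this number is later raised to the power $k$. So it must not depend on the spread of the weights and distances. We ensure this by capping the payment of each point at twice the budget.

The final reduction to $k$ centers is not new. It is Lemma~3 of~\cite{GJ23}, and we prove it in the pointwise form used by Abbasi~\emph{et al.}~\cite[Lemma~2.1]{ABB24}. None of the results cited in this section is assumed in our proof.

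\section{Notations and Facts}

Let $n=|F|+\sum_j|P_j|$. For disjoint groups, as assumed in~\cite{GJ23}, we have $n\le 2|P\cup F|$. Running times count arithmetic operations and comparisons. We write $S+f$ for $S\cup\{f\}$ and set $d(\emptyset,p)=\infty$.

Fix an optimal set $\Cst$ of $k$ centers and let $\OPT=\fair(\Cst)$. We have $\OPT=0$ exactly when $\bigcup_jP_j$ is a subset of $F$ with at most $k$ elements, and then any $k$ centers containing this subset are optimal. We test for this case first, and assume $\OPT>0$ from now on.

We use two elementary inequalities. For $a,b\ge0$ and integers $k,L\ge1$,
\begin{align}
(2a+b)^z&\le 3^{z-1}(2a^z+b^z),\label{eq:convex}\\
\binom{kL}{k}&\le k^k\cdot\frac{L^k}{k!}\le k^k e^L.\label{eq:binomial}
\end{align}
The first is the convexity of $x\mapsto x^z$. The second holds because $L^k/k!$ is a term of the series for $e^L$.

\section{FPT Approximation}

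The algorithm has two parts.
\begin{enumerate}
\item Given a budget $\tau\ge\OPT$, it greedily builds a small set $S$ of centers whose fair cost is at most slightly above $\tau$ (Section~\ref{subsection:greedy}).
\item It tries all $k$-subsets of $S$, for each budget in a short list (Section~\ref{subsection:conversion}).
\end{enumerate}
Throughout, let
\[
\delta=\veps/3^z\le 1/3
\qquad\text{and}\qquad
L=\lceil\ln(2n/\delta)\rceil .
\]

\subsection{Bi-criteria Approximation}\label{subsection:greedy}

Fix a budget $\tau>0$. For $S\subseteq F$, define the \emph{capped cost} and the \emph{excess} of group $j$ by
\[
c_j(S)=\sum_{p\in P_j}\min\bigl\{w_j(p)\,d(S,p)^z,\ 2\tau\bigr\},
\qquad
e_j(S)=\max\bigl\{c_j(S)-\tau,\ 0\bigr\}.
\]
Neither quantity increases when a center is added to $S$. The subroutine greedily reduces the total excess $E(S)=\sum_je_j(S)$.

\begin{framed}
\noindent\GS$(\tau)$\\[1mm]
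(1)\quad $S\gets\emptyset$.\\
(2)\quad Repeat $kL$ times: add to $S$ a center $f\in F$ that minimizes $E(S+f)$.\\
(3)\quad Return $S$.
\end{framed}

\begin{theorem}[Greedy Bi-criteria Approximation]\label{theorem:greedy}
If $\tau\ge\OPT$, then \GS$(\tau)$ returns a set $S$ of at most $kL$ centers with $\fair(S)\le(1+\delta)\tau$.
\end{theorem}

The theorem rests on the following lemma.

\begin{lemma}\label{lemma:step}
If $\tau\ge\OPT$, then for every $S\subseteq F$ there is a center $o\in\Cst$ with $E(S+o)\le(1-1/k)\,E(S)$.
\end{lemma}

\begin{proof}
We claim that every group $j$ satisfies
\begin{equation}\label{eq:key}
\sum_{o\in\Cst}\bigl(e_j(S)-e_j(S+o)\bigr)\ \ge\ e_j(S).
\end{equation}
The lemma follows by summing over $j$ and averaging over the $k$ choices of $o$.

All summands in~\eqref{eq:key} are non-negative. If $e_j(S+o)=0$ for some $o\in\Cst$, that summand alone proves the claim. Otherwise all the excesses in~\eqref{eq:key} are positive, so its left side equals
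\[
\sum_{o\in\Cst}\bigl(c_j(S)-c_j(S+o)\bigr)\ \ge\ c_j(S)-c_j(\Cst)\ \ge\ c_j(S)-\tau\ =\ e_j(S).
\]
The first inequality holds point by point: adding the optimal center nearest to $p$ makes the term of $p$ at most its value in $c_j(\Cst)$, and adding any other center does not raise that term. The second holds because $c_j(\Cst)\le\OPT\le\tau$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{theorem:greedy}]
The cap gives $E(\emptyset)\le2n\tau$. By Lemma~\ref{lemma:step}, the returned set satisfies
\[
E(S)\le(1-1/k)^{kL}\cdot2n\tau\le e^{-L}\cdot 2n\tau\le\delta\tau .
\]
Hence $c_j(S)\le(1+\delta)\tau<2\tau$ for every $j$. In particular, no term of $c_j(S)$ reaches the cap, so $\cost(S,P_j)=c_j(S)\le(1+\delta)\tau$. \qed
\end{proof}

\subsection{Conversion: Bi-criteria to FPT Approximation}\label{subsection:conversion}

The next lemma is the only place where we use the triangle inequality.

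\begin{lemma}[\cite{GJ23}]\label{lemma:projection}
Every non-empty $S\subseteq F$ has a subset $C$ of at most $k$ centers with $\fair(C)\le3^{z-1}\bigl(2\,\OPT+\fair(S)\bigr)$.
\end{lemma}

\begin{proof}
For each $o\in\Cst$, put into $C$ a member of $S$ nearest to $o$. If $o$ is the optimal center nearest to a point $p$, then
\[
d(C,p)\le d(o,p)+d(S,o)\le 2\,d(\Cst,p)+d(S,p).
\]
By~\eqref{eq:convex}, $d(C,p)^z\le3^{z-1}\bigl(2\,d(\Cst,p)^z+d(S,p)^z\bigr)$. Multiply by $w_j(p)$, sum over $p\in P_j$, and take the maximum over $j$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{theorem:main}]
The algorithm tries every budget $\tau=i\delta v$, where $i\in\{1,\dotsc,\lceil n/\delta\rceil\}$ and $v$ is one of the at most $n^2$ positive numbers $w_j(p)\,d(f,p)^z$ with $p\in P_j$ and $f\in F$. For each budget it computes $S=\GS(\tau)$, pads $S$ to $k$ centers if it has fewer, and evaluates all $k$-subsets of $S$. It outputs the subset of least fair cost found overall.

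\smallskip\noindent\emph{Approximation ratio.}
The value $\OPT$ is the cost of a single group, so it is a sum of at most $n$ numbers of the form $w_j(p)\,d(f,p)^z$. The largest of them, $v$, satisfies $v\le\OPT\le nv$. Rounding $\OPT$ up to a multiple of $\delta v$ therefore gives one of the budgets tried, and this budget satisfies $\OPT\le\tau\le(1+\delta)\OPT$. Extra centers never increase the cost. So, by Theorem~\ref{theorem:greedy} and Lemma~\ref{lemma:projection}, the output has fair cost at most
\[
3^{z-1}\bigl(2+(1+\delta)^2\bigr)\OPT\le3^{z-1}(3+3\delta)\,\OPT=(3^z+\veps)\,\OPT .
\]

\noindent\emph{Running time.}
There are $O(n^3/\delta)$ budgets. For each one, the subroutine evaluates $E$ at most $kLn$ times, and by~\eqref{eq:binomial} there are at most $k^ke^L$ subsets to evaluate. Every evaluation takes $O(n^2)$ time, and $L\le e^L\le 2en/\delta$. The total is $k^k\cdot\delta^{-2}\cdot n^{O(1)}$, where $\delta^{-2}=9^z\veps^{-2}$. \qed
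\end{proof}

\section{Conclusion}

The $(3^z+\veps)$-approximation for socially fair clustering follows from the averaging inequality~\eqref{eq:key} and the triangle inequality. Besides shortening the proof, the greedy construction makes the algorithm deterministic, reduces the bi-criteria solution to $O(k\ln(n/\veps))$ centers, and gives a running time polynomial in $1/\veps$. Our potential has one summand per group, so it needs the groups to be listed explicitly. We do not know an equally short greedy argument for the general monotone norms of~\cite{DLP25}.

\begin{thebibliography}{KMGG08}

\bibitem[ABB+24]{ABB24}
F.~Abbasi, S.~Banerjee, J.~Byrka, P.~Chalermsook, A.~Gadekar, K.~Khodamoradi, D.~Marx, R.~Sharma, and J.~Spoerhase.
Parameterized approximation for robust clustering in discrete geometric spaces.
In \emph{ICALP}, 2024. arXiv:2305.07316.

\bibitem[ABV21]{ABV21}
M.~Abbasi, A.~Bhaskara, and S.~Venkatasubramanian.
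Fair clustering via equitable group representations.
In \emph{FAccT}, 2021. arXiv:2006.11009.

\bibitem[AGGN10]{AGGN10}
B.~Anthony, V.~Goyal, A.~Gupta, and V.~Nagarajan.
A plant location guide for the unsure: Approximation algorithms for min-max location problems.
\emph{Mathematics of Operations Research}, 35(1), 2010.

\bibitem[BLS15]{BLS15}
C.~Boutsidis, E.~Liberty, and M.~Sviridenko.
Greedy minimization of weakly supermodular set functions.
arXiv:1502.06528, 2015.

\bibitem[DLP25]{DLP25}
H.~Dai, S.~Li, and S.~Peng.
On tight FPT time approximation algorithms for $k$-clustering problems.
arXiv:2512.04614, 2025.

\bibitem[GJ23]{GJ23}
D.~Goyal and R.~Jaiswal.
Tight FPT approximation for socially fair clustering.
\emph{Information Processing Letters}, 2023. Numbering follows arXiv:2106.06755.

\bibitem[GSV21]{GSV21}
M.~Ghadiri, S.~Samadi, and S.~Vempala.
Socially fair $k$-means clustering.
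In \emph{FAccT}, 2021.

\bibitem[HK16]{HK16}
X.~He and D.~Kempe.
Robust influence maximization.
In \emph{KDD}, 2016. arXiv:1602.05240.

\bibitem[HT16]{HT16}
D.~Hsu and M.~Telgarsky.
Greedy bi-criteria approximations for $k$-medians and $k$-means.
arXiv:1607.06203, 2016.

\bibitem[KMGG08]{KMGG08}
A.~Krause, H.~B. McMahan, C.~Guestrin, and A.~Gupta.
Robust submodular observation selection.
\emph{Journal of Machine Learning Research}, 9:2761--2801, 2008.

\bibitem[MV21]{MV21}
Y.~Makarychev and A.~Vakilian.
Approximation algorithms for socially fair clustering.
In \emph{COLT}, 2021. arXiv:2103.02512.

\bibitem[Wol82]{Wol82}
L.~A. Wolsey.
An analysis of the greedy algorithm for the submodular set covering problem.
\emph{Combinatorica}, 2(4):385--393, 1982.

\bibitem[You00]{You00}
N.~E. Young.
$K$-medians, facility location, and the Chernoff--Wald bound.
In \emph{SODA}, 2000.

\end{thebibliography}

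\end{document}
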